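# The Price of Smoothing in Probabilistic Sentential Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

A Probabilistic Sentential Decision Diagram (PSDD) gives positive probability to every example that its constraints allow. We show that this guarantee can cost all of the likelihood there is to learn. For every fixed $\sigma<1/2$, we construct a mixture of polynomially many mutually exclusive terms over $n$ variables. It has a deterministic circuit of polynomial size for every vtree, and its expected log-likelihood exceeds that of the uniform distribution by at least $\sqrt n$ bits. Yet no PSDD of size $2^{n^\sigma}$ improves on the uniform distribution by more than $1/n$ bits. Once the mixture is smoothed, by giving the uniform distribution any weight in $(0,1/2]$, the same holds for every deterministic, decomposable circuit of that size. The exponents are optimal for smoothed mixtures of polynomially many exclusive terms. As the degree of the polynomial grows, the exponent of the worst-case KL-divergence at size $2^{n^\sigma}$ tends to $1-\sigma$ when $\sigma<1/2$. When $\sigma>1/2$, the divergence is zero. All bounds are unconditional.

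## Introduction

A learned distribution can be wrong about zero probabilities in two ways. It may allow an example that is impossible, or it may rule out one that is merely absent from the data. The PSDD of Kisa et al. (2014) avoids both mistakes, since its distribution is positive on exactly the models of a given theory, called its *base*. It also supports linear-time inference, and its maximum likelihood parameters are ratios of counts. To keep unseen examples possible, Kisa et al. add a small pseudo-count to every model of the base. This *smoothing* requires no change to the structure, because the primes of each decision are exhaustive: the structure already has a place for every example.

Known limitations of PSDDs are mostly of two kinds. Some concern *exact* representation. For example, deterministic circuits that follow a vtree can be quasi-polynomially smaller than PSDDs (Vinall-Smeeth 2024; Arenas et al. 2026). Others concern approximation, but for targets that have no small deterministic circuit (Leland and Choi 2025). Neither kind tells us whether keeping a place for every example costs any likelihood. A learner may change the vtree, alter the support and settle for an approximation, so one might expect the cost to be negligible.

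We show that the cost can be total. Fix $0<\sigma<\tau\le 1/2$. We construct a mixture of polynomially many mutually exclusive terms, with the degree of the polynomial depending on $\sigma$ and $\tau$. The mixture improves on the log-likelihood of fair coins by $n^{1-\tau}$ bits per example. Every PSDD of size $2^{n^\sigma}$ improves on it by at most $1/n$ bits, whatever its vtree, base and parameters, and is at total variation distance at least $1-1/n$ from the mixture. Mixing $k\le n$ such PSDDs recovers at most $\log k+3$ bits.

Relaxing the PSDD syntax does not help. After the mixture is smoothed, the likelihood bound holds for all deterministic, decomposable circuits, with or without a vtree. We also give PSDDs that match both exponents in the bound. However, a simple representation that uses one subtraction captures the smoothed mixture in polynomial size, while keeping linear-time inference and closed-form learning. On these mixtures, then, the worst-case exponents of PSDDs cannot be improved within deterministic circuits, while the goals that motivated PSDDs can be met in polynomial size.

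We begin with a small example, and then isolate the property of PSDDs that our argument uses. The hard mixture, the lower bound and the matching upper bounds follow in that order. We finish with related work. All proofs are in the Appendix.

## Motivation

Consider a product with three options, $A$, $B$ and $C$, which may be combined freely. The vendor has seen 99 orders, each of one of three mutually exclusive types. The types are the first three cells of Table 1. The estimates use a pseudo-count of $1/8$ for each of the eight configurations.

| Cell | Configurations | Orders | Estimate |
|---|---|---|---|
| $A\wedge\neg B$ | 2 | 50 | 50.25% |
| $B\wedge\neg C$ | 2 | 30 | 30.25% |
| $C\wedge\neg A$ | 2 | 19 | 19.25% |
| none of the above | 2 | 0 | 0.25% |

Table 1: Order data and a smoothed distribution, uniform within each cell.

More generally, let $U$ be the uniform distribution over binary variables $X_1,\ldots,X_n$. A *term* is a consistent conjunction of literals.

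**Definition 1 (Term Mixture)** *A mixture of terms $t_1,\ldots,t_m$ is a distribution*
$$\theta_0\,U+\sum_{i=1}^m\theta_i\,U(\cdot\mid t_i),$$
*where the $\theta_i$ are non-negative and sum to one. It is smoothed if $\theta_0>0$, and exclusive if the terms are mutually exclusive.*

Exclusive mixtures are easy to work with. Let $t_0=\neg(t_1\vee\cdots\vee t_m)$ be the remaining cell, dropped if inconsistent. Consider all distributions that are uniform within each cell, with one parameter $\Pr(t_i)$ per cell. This family is a *partition model* (Montúfar, Rauh, and Ay 2011), and it contains every mixture of the given terms. Its maximum likelihood parameters are the observed frequencies of the cells. The probability of evidence $\mathbf e$ is
$$\Pr(\mathbf e)=\sum_{i=0}^m \Pr(t_i)\,\frac{U(\mathbf e\wedge t_i)}{U(t_i)},\qquad\text{where}\quad U(\mathbf e\wedge t_0)=U(\mathbf e)-\sum_{i=1}^mU(\mathbf e\wedge t_i).$$
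This takes $O(nm)$ arithmetic operations.

A PSDD cannot subtract. It has to describe "none of the above" positively, which in Table 1 means writing $(A\wedge B\wedge C)\vee(\neg A\wedge\neg B\wedge\neg C)$. Such a description may be large. But the last cell carries almost no probability, so a learner could hope to find another partition that is cheap to describe and nearly as accurate. We will see that there may be none.

## PSDDs and Exhaustive Circuits

We first recall the definition of a PSDD. A *vtree* is a full binary tree whose leaves are the variables. At a leaf $X$, a PSDD node is a literal, the constant $\bot$, or a coin $X{:}\theta$ with $0<\theta<1$. At an internal vtree node, it is a list of *elements* $(p_i,s_i,\theta_i)$. The *primes* $p_i$ are nodes for the left child, and the *subs* $s_i$ are nodes for the right child.

The *base* of such a node is the sentence $\bigvee_i p_i\wedge s_i$, with coins read as true. The bases of its primes must be consistent, mutually exclusive and exhaustive. Its distribution is $\sum_i\theta_i\Pr_{p_i}\Pr_{s_i}$. The $\theta_i$ are non-negative, sum to one, and vanish exactly for the inconsistent subs. Inconsistent nodes are written $\bot$ and assign zero to everything. The *size* of a PSDD counts all of its nodes and elements. We do not assume compression.

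**Definition 2 (Circuit)** *A circuit is a rooted directed acyclic graph with three kinds of nodes.*

- *A leaf is a literal, and computes its indicator.*
- *A product node multiplies two children that have disjoint sets of variables.*
- *A sum node adds one or more children that have the same set of variables, using non-negative weights on its edges.*

*The base of a node is obtained by reading products as conjunctions and sums as disjunctions, ignoring weights. The circuit is deterministic if the children of each sum node have mutually exclusive bases. Its size counts nodes and edges.*

Thus all of our circuits are decomposable. Up to a polynomial change in size, deterministic circuits include selective sum-product networks (Peharz, Gens, and Domingos 2014) and cutset networks (Rahman, Kothalkar, and Gogate 2014). All models in this paper are over $X_1,\ldots,X_n$ only, except where we explicitly mix them.

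**Definition 3 (Exhaustive Circuit)** *A circuit is exhaustive if it is deterministic and the base of its root is valid.*

An exhaustive circuit may still assign probability zero, by using a zero weight.

**Theorem 1 (Exhaustiveness)** *A deterministic circuit that computes a strictly positive distribution is exhaustive. The distribution of a PSDD of size $S$, with any base, is computed by an exhaustive circuit of size $O(S)$.*

Our lower bound uses nothing else about PSDDs.

## A Hard Mixture of Terms

We will use terms that mention a small fraction of the variables, and whose literals look independent when a few are inspected at a time.

**Definition 4 (Design)** *Fix $r$ disjoint sets of $\ell$ variables each, called rows. An $(\ell,D)$-design is a list of terms, each consisting of one literal from every row, with the following property. For a uniformly chosen term, the literals in any $D$ or fewer rows are independent, and each is uniform over the $2\ell$ literals of its row. The distribution of a design $t_1,\ldots,t_m$ is*
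$$P=\frac1m\sum_{i=1}^mU(\cdot\mid t_i).$$

**Theorem 2 (Designs)** *Let $D\ge1$, $r\ge2$ and $r\ell\le n$, where $\ell$ is a power of two. An $(\ell,D)$-design with $r$ rows and at most $(2n)^D$ terms can be constructed in time $n^{O(D)}$. If $r\ge D+2\ell D\ln(2n)$, its terms can be made mutually exclusive.*

For constant $D$, exclusivity is therefore available with rows of length almost $\sqrt n$.

A small circuit can easily favor the terms of a design, since $P$ itself has a circuit of size $O(nm)$. The key fact is that a small circuit cannot *avoid* them, unless its mass is highly concentrated. Call a function $f\ge0$ a *density* if $\mathbb E_Uf=1$.

**Theorem 3 (No Avoidance)** *Let $P$ be the distribution of an $(\ell,6d)$-design, where $d\ge1$ is an integer. Let $f$ be a density with $f\le e^K$, where $K\ge3d$. If a positive multiple of $f$ is computed by a circuit with at most $S$ nodes, then*
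$$\mathbb E_Pf\;\ge\;1-3n\sum_{j=d+1}^{3d}\Big(\frac{6K^\star}{\ell}\Big)^{j/2},\qquad K^\star=K+\lceil\log_{3/2}n\rceil\ln S.$$

The circuit need not be deterministic or follow a vtree. Its size enters only through $\ln S$, which is why polynomially many terms can defeat exponentially large circuits.

Theorem 3 explains why exhaustiveness is costly. A distribution that fits $P$ well must give low probability to almost all instantiations, and this unlikely set must largely avoid the terms. In an exhaustive circuit, the unlikely set has a small circuit of its own, so it cannot avoid them.

## Learning with PSDDs: The Lower Bound

We measure a model $Q$ by how much it improves on fair coins in expected log-likelihood. Logarithms are to base 2 unless written $\ln$.

**Definition 5 (Gain)** *The gain of $Q$ on data from $P$ is $G_P(Q)=\mathbb E_{\mathbf x\sim P}\log\big(Q(\mathbf x)/U(\mathbf x)\big)$.*

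The largest possible gain is $G_P(P)$, and $KL(P,Q)=G_P(P)-G_P(Q)$. We write $TV$ for total variation distance.

**Theorem 4 (No Gain)** *Fix constants $0<\sigma<\tau<1$ and $c\ge1$. For all sufficiently large $n$, one can construct in polynomial time a design with $m=n^{O(1)}$ terms, none of which mentions $X_n$. The terms are mutually exclusive if $\tau\le1/2$. Let $P$ be the distribution of the design, and let $P_\beta=(1-\beta)P+\beta U$. The following hold for every $0\le\beta\le1/2$.*

1. *$G_{P_\beta}(P_\beta)\ge n^{1-\tau}$.*
2. *If distribution $Q$ has a PSDD or an exhaustive circuit of size at most $2^{n^\sigma}$, then*
$$G_{P_\beta}(Q)\le n^{-c}\qquad\text{and}\qquad TV(P_\beta,Q)\ge1-\beta-n^{-c}.$$
3. *If $\beta>0$ and distribution $Q$ has a deterministic circuit of size at most $2^{n^\sigma}$, then $G_{P_\beta}(Q)\le n^{-c}$.*

The theorem concerns the best model of a given size. It therefore applies to every method for learning structures and parameters, given any amount of data. Two consequences stand out when $\tau\le1/2$.

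**Smoothing.** For $\beta=0$, a deterministic circuit of size $O(nm)$ attains the full gain. It is one sum over $m$ products, and can be arranged to follow any vtree. For every $0<\beta\le 1/2$, however small, no deterministic circuit of size $2^{n^\sigma}$ gains more than $n^{-c}$.

**Impossible primes.** Take a vtree whose root has $X_n$ as its right child. Then $P$ is the distribution of a PSDD with root elements
$$\big(t_1,\,X_n{:}\tfrac12,\,\tfrac1m\big),\ \ldots,\ \big(t_m,\,X_n{:}\tfrac12,\,\tfrac1m\big),\ \big(\neg(t_1\vee\cdots\vee t_m),\,\bot,\,0\big),$$
where each prime is uniform over its models. The first $m$ elements have total size $O(nm)$. The last prime has no effect on the distribution, and the uniqueness theorem of Kisa et al. sets its distribution aside for that reason. Theorem 4 shows that this prime is exponentially large, and that no change of vtree, base or parameters removes the cost while keeping a noticeable gain.

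The bound extends to ensembles, and to Bayesian networks with context-specific independence (Boutilier et al. 1996), including networks of unbounded treewidth.

**Corollary 1 (Other Models)** *The distributions $P_\beta$ of Theorem 4 also satisfy the following.*

- *A mixture of $k\le n^c$ PSDDs, each with its own vtree and of size at most $2^{n^\sigma}$, has gain at most $\log k+3$.*
- *A Bayesian network over $X_1,\ldots,X_n$, whose conditional probability tables are decision trees with at most $2^{n^\sigma}$ leaves each, has gain at most $n^{-c}$.*

## Learning with PSDDs: Matching Upper Bounds

Theorem 4 has two limits. The loss it guarantees shrinks as the allowed size grows, and its terms are exclusive only for $\sigma<1/2$. Both limits are necessary.

**Theorem 5 (Upper Bounds)** *Let $P$ be a smoothed mixture of $m\ge2$ terms over $n\ge2$ variables.*

1. *For each integer $1\le L\le n$, some PSDD $Q$ with a valid base and size $O(n2^L)$ has $KL(P,Q)\le\lceil n/L\rceil\log(m+1)$.*
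2. *If the mixture is exclusive, then $P$ has an exact PSDD of size $2^{O(\sqrt n\,\log m\,\log n)}$.*

Define
$$\mathrm{Loss}(n,m,S)=\sup_P\,\inf_Q\,KL(P,Q).$$
Here $P$ ranges over smoothed, exclusive mixtures of at most $m$ terms, and $Q$ ranges over PSDDs of size at most $S$.

**Corollary 2 (Trade-off)** *Fix $0<\sigma<1/2$ and $\delta>0$. For every sufficiently large constant $b$, and all sufficiently large $n$,*
$$n^{1-\sigma-\delta}\;\le\;\mathrm{Loss}\big(n,n^b,2^{n^\sigma}\big)\;\le\;O(n^{1-\sigma}\log n).$$
*If instead $\sigma>1/2$, the loss is zero for every constant $b$ and all sufficiently large $n$. If the terms need not be exclusive, the displayed bounds hold for all $0<\sigma<1$. These statements remain true when $Q$ ranges over all deterministic circuits of the given size.*

## Related Work

Our results relate to earlier work on exact representation, on approximation, and on pseudorandomness.

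On exact representation, Bollig and Farenholtz (2019) showed that a sentence has a small SDD, using auxiliary variables, when it and its negation have small deterministic circuits on a common vtree. Vinall-Smeeth (2024) showed that negating such a circuit of size $N$ can require size $N^{\tilde\Omega(\log N)}$, and deduced a gap between these circuits and PSDDs. Arenas et al. (2026) proved an exponential bound for negating circuits that follow no vtree. For circuits that follow one, they obtained $N^{\Omega(\log N)}$, and explained why their approach cannot go beyond a quasi-polynomial bound. These are the closest results to ours. They cover non-deterministic descriptions of the negation, which we do not study, but they do not address approximation. In terms of the size $N$ of the target circuit, Theorem 4 gives a bound of $2^{N^{\Omega(1)}}$ for a target that follows every vtree, and this size is needed merely to improve noticeably on fair coins.

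On approximation, de Colnet and Mengel (2020) gave lower bounds for approximating Boolean functions by deterministic circuits. Leland and Choi (2025) gave an exponential bound for approximating a non-deterministic circuit by a deterministic one, within a small constant in total variation. The obstacle there is determinism. Our exclusive, unsmoothed target is already deterministic, and the obstacle is having to account for the examples outside its support.

On pseudorandomness, the distribution of a design is an instance of *bounded independence plus noise* (Haramaty, Lee, and Viola 2018). Forbes and Kelley (2018) showed that such distributions fool read-once branching programs in any order, and the second-moment calculation in Lemma 1 follows theirs. They use independence that grows with the logarithm of the width. We fix far fewer variables and need only constant independence. We also treat circuits for which a two-sided guarantee is false, which calls for the one-sided induction of Lemma 3.

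The remaining tools are standard. Limited independence from polynomials goes back to Joffe (1974). The bound on Fourier weight in Lemma 1 is the level-$j$ inequality (O'Donnell 2014, Section 9.5). Lemma 2 is the balanced decomposition used by Martens and Medabalimi (2014) and Bova et al. (2016). The first part of Theorem 5 uses an information argument like that of Sharan et al. (2018). The second adapts the elimination arguments of Ehrenfeucht and Haussler (1989) and Yannakakis (1991).

## Conclusion

We showed that keeping a place for every example can prevent a PSDD from learning a distribution that has a small deterministic circuit. The same is true of every deterministic, decomposable circuit that is required to be strictly positive. For smoothed mixtures of exclusive terms, we determined the exponents of the trade-off between size and likelihood on both sides of $\sigma=1/2$, and PSDDs attain them. A "none of the above" branch, evaluated by subtraction, removes the loss on these mixtures and preserves closed-form learning. Our bounds are asymptotic, and the number of terms is a polynomial of high degree. We do not know whether nearly linearly many terms suffice.

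## Appendix: Proofs

A *parse tree* of a circuit is obtained by starting at the root, and keeping both children of each product node and one child of each sum node. It contains each node at most once, since the children of a product have disjoint, nonempty sets of variables. The value of the circuit at $\mathbf x$ is the sum, over parse trees whose leaves are satisfied by $\mathbf x$, of the product of their weights. In a deterministic circuit, there is exactly one such tree if $\mathbf x$ satisfies the base, and none otherwise.

### Theorem 1 (Exhaustiveness)

**Proof** A circuit vanishes outside its base, which gives the first claim.

For the second, we use the negation rule for SDDs (Darwiche 2011). For each PSDD node $u$, we build circuit nodes $u^+$ and $u^-$ over the variables of its vtree node. Node $u^+$ has the base of $u$ and computes $\Pr_u$. Node $u^-$ has the negated base. A node whose base would be inconsistent is omitted, along with every product that would use it.

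- For a literal, $u^+$ is the literal and $u^-$ is its negation.
- For a coin $X{:}\theta$, let $u^+=\theta\cdot X+(1-\theta)\cdot\neg X$.
- For $\bot$, let $u^-$ be the product of $X+\neg X$ over the relevant variables. These products can be shared along the vtree, so they have total size $O(n)=O(S)$.
- For a node with elements $(p_i,s_i,\theta_i)$, let $u^+=\sum_i\theta_i\,p_i^+s_i^+$ and $u^-=\sum_ip_i^+s_i^-$.

In the last case, both sums are deterministic because the primes are mutually exclusive. The second has the negated base because they are also exhaustive. For the PSDD root $u$, the required circuit is $1\cdot u^++0\cdot u^-$. □

### Theorem 2 (Designs)

**Proof** Let $\mathbb F$ be the field with $q=2^{\lceil\log n\rceil}$ elements, so that $r\le q$ and $2\ell\le q$. Write $2\ell=2^k$. Label the literals of each row by the vectors of $\mathbb F_2^k$, so that complementary literals differ by one fixed vector $z\ne0$. Choose an $\mathbb F_2$-linear surjection $\pi:\mathbb F\to\mathbb F_2^k$, distinct points $\alpha_1,\ldots,\alpha_r\in\mathbb F$, and nonzero multipliers $c_1,\ldots,c_r\in\mathbb F$.

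For each polynomial $\phi$ over $\mathbb F$ of degree less than $D$, form the term whose literal in row $a$ has label $\pi(c_a\phi(\alpha_a))$. This gives $m=q^D\le(2n)^D$ terms. The values of a random $\phi$ at up to $D$ distinct points are independent and uniform. Hence we have a design, for any choice of multipliers.

Call a nonzero polynomial $\psi$ of degree less than $D$ *bad* if $\pi(c_a\psi(\alpha_a))\ne z$ for every $a$. By linearity, the terms of $\phi\ne\phi'$ contain complementary literals unless $\phi-\phi'$ is bad.

Now choose the multipliers independently and uniformly among the nonzero elements. A nonzero $\psi$ is nonzero at more than $r-D$ of the points. At each of these, the label $z$ arises with probability $(q/2\ell)/(q-1)\ge1/(2\ell)$. The expected number of bad polynomials is therefore less than $m\,e^{-(r-D)/(2\ell)}$, which is at most one under the stated condition. Fix the multipliers one at a time, each time minimizing the conditional expectation of this number. This takes time $n^{O(D)}$ and leaves no bad polynomial. □

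### Theorem 3 (No Avoidance)

This proof needs some notation and three lemmas. Encode truth values as $\pm1$, and identify each function $f$ with its multilinear expansion
$$f=\sum_A\hat f(A)\,\mathbf x^A,\qquad \mathbf x^A=\prod_{i\in A}x_i .$$
Let $Tf$ be the part of this expansion with degree at most $d$.

Encode a term $t$ by a vector $\mu\in\{-1,0,1\}^n$, using $0$ for variables that $t$ does not mention. Then $f(\mu)=\mathbb E_U[f\mid t]$. In this subsection, $\mathbb E$ without a subscript averages over the vectors $\mu$ of the design. In particular, $\mathbb E_Pf=\mathbb Ef(\mu)$.

For sets $A$ and $B$ of at most $3d$ variables each,
$$\mathbb E\big[\mu^A\mu^B\big]=0\ \text{ if }A\ne B,\qquad\qquad\mathbb E\big[(\mu^A)^2\big]\le\ell^{-|A|}.\tag{1}$$
To see this, note that $A\cup B$ meets at most $6d$ rows, whose literals are independent and uniform. The distribution of $\mu$ on $A\cup B$ is thus unchanged when any one coordinate is negated, which gives the equality. Moreover, $(\mu^A)^2$ indicates that the term mentions all of $A$. This has probability $\ell^{-|A|}$ if the variables of $A$ lie in distinct rows, and zero otherwise.

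Define the increasing function
$$\eta(K)=\sum_{j=d+1}^{3d}(6K/\ell)^{j/2}.$$

**Lemma 1** *Let $F$ be a density with $F\le e^K$, where $K\ge3d$. Let $R$ consist of some monomials of $F$, with their coefficients, all having degree between $d+1$ and $3d$. Then $\mathbb E|R(\mu)|\le\eta(K)$.*

**Proof** We use Bonami's hypercontractive inequality (O'Donnell 2014, Theorem 9.21). It states that if $g$ has degree at most $j$ and $p\ge2$, then $\|g\|_p\le(p-1)^{j/2}\|g\|_2$, with norms taken under $U$.

Fix $1\le j\le3d$. Let $F_j$ be the part of $F$ with degree exactly $j$, and let $W_j=\|F_j\|_2^2=\sum_{|A|=j}\hat F(A)^2$. Put $p=2K/j\ge2$. Since $\mathbb E_UF^{p/(p-1)}\le e^{K/(p-1)}$, we have $\|F\|_{p/(p-1)}\le e^{K/p}=e^{j/2}$. By Hölder's inequality,
$$W_j=\mathbb E_U[F\,F_j]\le e^{j/2}\,p^{j/2}\,W_j^{1/2}.$$
Hence $W_j\le(2eK/j)^j\le(6K)^j$. By (1),
$$\mathbb E R(\mu)^2\le\sum_{j=d+1}^{3d}\ell^{-j}W_j\le\eta(K)^2 ,$$
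and the claim follows by Cauchy–Schwarz. □

Call a density *$S$-simple* if a positive multiple of it is computed by a circuit with at most $S$ nodes.

**Lemma 2** *An $S$-simple density $f$ over variables $V$, with $|V|\ge2$, can be written as $\sum_{i=1}^k\theta_i\,g_ih_i$, where $k\le S$ and the $\theta_i$ are positive and sum to one. For each $i$, the functions $g_i$ and $h_i$ are $S$-simple densities over two nonempty sets that partition $V$, each of size at most $2|V|/3$.*

**Proof** Walk down from the root, taking a child with the most variables at each step. Let $u$ be the first node with at most $2|V|/3$ variables. Its parent on the walk is a product with more than $2|V|/3$ variables, so $u$ has more than $|V|/3$. Separate the parse trees according to whether they contain $u$. This writes the function of the circuit as $gh+f'$, where $g$ is the function of $u$, and $h$ is a function of the other variables.

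Clearly $g$ has a circuit with at most $S$ nodes. To obtain one for $h$, consider each sum node above $u$, and delete its edges to children from which $u$ cannot be reached. Then replace $u$ by the constant $1$. At a product above $u$, exactly one child reaches $u$, and the subcircuit of the other child is unchanged. The resulting root therefore computes $h$. Ancestors of $u$ with the same variables as $u$ have become constants. We remove all constants by turning each product with a constant child into a sum node with one child, weighted by that constant. No node has been added.

To obtain a circuit for $f'$, delete $u$ from the original circuit. Then repeatedly delete products that have lost a child, and sums that have lost all children. Either the root is deleted and $f'=0$, or we have a circuit over $V$ with fewer nodes.

Repeating the argument on $f'$ yields at most $S$ products $gh$. Discard those that are identically zero, and scale the remaining factors to have mean one. The resulting coefficients sum to $\mathbb E_Uf=1$. □

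We would like to compare $f(\mu)$ with $Tf(\mu)$, whose mean is known. The former can be far larger, so we measure only how far the latter lies from the interval $[0,f(\mu)]$. For $f\ge0$, define
$$\operatorname{gap}(f)=\min_{0\le y\le f(\mu)}|Tf(\mu)-y|.$$
This is a function of $\mu$, and we now omit the argument $\mu$ from $Tf$ as well. The gap has three properties. For non-negative functions and coefficients, with $g$ and $h$ over disjoint variables,
$$\operatorname{gap}(f)\le|Tf|,\tag{2}$$
$$\operatorname{gap}\Big(\sum_i\theta_if_i\Big)\le\sum_i\theta_i\operatorname{gap}(f_i),\tag{3}$$
$$\operatorname{gap}(gh)\le|Tg\,Th-T(gh)|+\operatorname{gap}(g)\,|Th|+\operatorname{gap}(h)\,|Tg|.\tag{4}$$
For (2), take $y=0$. For (3), take the same combination of the minimizers. For (4), let $y_g$ and $y_h$ be the minimizers for $g$ and $h$. Then $0\le y_gy_h\le g(\mu)h(\mu)=(gh)(\mu)$, and
$$|Tg\,Th-y_gy_h|\le|Tg-y_g|\,|Th|+y_g\,|Th-y_h|.$$
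Finally, $y_g\le|Tg|$, since $y_g$ is the point of $[0,g(\mu)]$ nearest to $Tg$.

Applying (4) recursively would accumulate a long product of truncations, with a degree too high for (1). The next lemma avoids this by merging those factors into one truncation at every step.

**Lemma 3** *Let $f$ be an $S$-simple density over $V$, where $1\le|V|\le(3/2)^H$ for an integer $H\ge0$. Let $w$ be any density over variables outside $V$, possibly the constant $1$. If $fw\le e^K$ and $K\ge3d$, then*
$$\mathbb E\big[\operatorname{gap}(f)\,|Tw|\big]\le3(|V|-1)\,\eta(K+H\ln S).$$

**Proof** We use induction on $|V|$. If $|V|=1$, then $Tf=f$ and the gap is zero. Otherwise $H\ge1$. Write $f=\sum_{i=1}^k\theta_ig_ih_i$ as in Lemma 2.

Fix $i$, abbreviate $g=g_i$ and $h=h_i$, and put $K_i=K+\ln(1/\theta_i)$. All summands of $f$ are non-negative, so the density $ghw$ is at most $e^{K_i}$. Define
$$\begin{aligned}
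R_1&=\big(Tg\,Th-T(gh)\big)\,Tw,\\
R_2&=\big(Th\,Tw-T(hw)\big)\,Tg,\\
R_3&=\big(Tg\,Tw-T(gw)\big)\,Th.
\end{aligned}$$
By the triangle inequality and (2),
$$\operatorname{gap}(g)\,|Th\,Tw|\le\operatorname{gap}(g)\,|T(hw)|+|R_2|.$$
The same holds with $g$ and $h$ exchanged, and $R_3$ in place of $R_2$. Multiplying (4) by $|Tw|$ therefore gives
$$\operatorname{gap}(gh)\,|Tw|\le|R_1|+|R_2|+|R_3|+\operatorname{gap}(g)\,|T(hw)|+\operatorname{gap}(h)\,|T(gw)|.\tag{5}$$

The functions $g$, $h$ and $w$ have disjoint variables. Each monomial of $ghw$ is thus uniquely a product $\hat g(A)\hat h(B)\hat w(C)\,\mathbf x^{A\cup B\cup C}$. Polynomial $R_1$ consists of exactly those with $|A|,|B|,|C|\le d$ and $|A|+|B|>d$. Their degrees lie between $d+1$ and $3d$, so Lemma 1 gives $\mathbb E|R_1|\le\eta(K_i)$. The same bound holds for $R_2$ and $R_3$ by symmetry.

For the last two summands of (5), apply the induction hypothesis to the pairs $(g,hw)$ and $(h,gw)$, with parameters $K_i$ and $H-1$. Together they contribute at most $3(|V|-2)\,\eta(K_i+(H-1)\ln S)$. Writing $K'=K+(H-1)\ln S$, we obtain
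$$\mathbb E\big[\operatorname{gap}(g_ih_i)\,|Tw|\big]\le3(|V|-1)\,\eta\big(K'+\ln(1/\theta_i)\big).$$

It remains to average over $i$ using (3). For $1\le a\le3d/2$, the function $y\mapsto(K'+\ln y)^a$ is concave on $y\ge1$, because its second derivative has the sign of $a-1-K'-\ln y<0$. Hence $y\mapsto\eta(K'+\ln y)$ is concave there. By Jensen's inequality,
$$\sum_{i=1}^k\theta_i\,\eta\big(K'+\ln(1/\theta_i)\big)\le\eta(K'+\ln k)\le\eta(K+H\ln S).\qquad\square$$

**Proof of Theorem 3** By the definition of the gap, $f(\mu)\ge Tf-\operatorname{gap}(f)$. By (1) with $B=\emptyset$, we have $\mathbb E\,Tf=\hat f(\emptyset)=1$. Lemma 3, with $w=1$ and $H=\lceil\log_{3/2}n\rceil$, gives $\mathbb E\operatorname{gap}(f)\le3n\,\eta(K^\star)$. Hence $\mathbb E_Pf\ge1-3n\,\eta(K^\star)$. □

### Theorem 4 (No Gain)

We first extract the unlikely instantiations of a circuit. This is the only step that uses exhaustiveness.

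**Lemma 4** *Let distribution $Q$ have an exhaustive circuit of size $S$, and let $Z=-\log Q$, with values in $[0,\infty]$. For $0\le s\le2n$ and $0<\varepsilon\le1$, there is a set $\Gamma$ of instantiations such that*
$$\{Z\ge s+\varepsilon\}\subseteq\Gamma\subseteq\{Z\ge s\}.$$
*Moreover, $\Gamma$ is empty or its indicator has a circuit with $O(S^3n^2/\varepsilon^2)$ nodes.*

**Proof** We first bring all weights into $[0,1]$. Let $N_u$ be the sum of the values of node $u$ over the instantiations of its variables. Replace the weight $\theta$ on an edge from sum node $u$ to child $v$ by $\theta N_v/N_u$, or by zero if $N_u=0$. By induction, each node now computes its old function divided by $N_u$, or zero if $N_u=0$. The root still computes $Q$.

Let $M=\lceil sS/\varepsilon\rceil$. Give an edge of weight $\theta$ the integer cost
$$\min\big\{M,\ \lfloor(S/\varepsilon)\log(1/\theta)\rfloor\big\},$$
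which is $M$ if $\theta=0$. Every $\mathbf x$ satisfies exactly one parse tree, and $Q(\mathbf x)$ is the product of the at most $S$ weights on that tree. Let $\Gamma$ contain $\mathbf x$ when the total cost of its tree is at least $M$.

If $\mathbf x\in\Gamma$, then $Z(\mathbf x)\ge M\varepsilon/S\ge s$. If $\mathbf x\notin\Gamma$, then no cost on its tree was capped, and $Z(\mathbf x)\le(M-1+S)\,\varepsilon/S<s+\varepsilon$.

To compute the indicator, make copies $(u,0),\ldots,(u,M)$ of each node $u$. Copy $(u,j)$ indicates that the base of $u$ holds and that the cost of the satisfied parse tree below $u$, capped at $M$, equals $j$.

- A leaf has only the copy $j=0$.
- For a sum node, $(u,j)$ adds the copies $(v,j')$ of its children for which $j'$ plus the edge cost, capped at $M$, equals $j$.
- For a product with children $v$ and $v'$, copy $(u,j)$ adds the products of $(v,j')$ and $(v',j'')$ with $\min\{M,j'+j''\}=j$.

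All weights are one, and copies that are identically zero are omitted. The summands are mutually exclusive by determinism, so each copy computes the stated indicator. Copy $M$ of the root indicates $\Gamma$, and there are $O(S(M+1)^2)$ nodes. □

**Proof of Theorem 4** Throughout, $n$ is sufficiently large in terms of $\sigma$, $\tau$ and $c$.

*The design.* Put $\lambda=(\sigma+\tau)/2$ and $\varepsilon=n^{-c-3}$. Let $\ell$ be the power of two in $[n^\lambda,2n^\lambda)$, and let $r=\lfloor(n-1)/\ell\rfloor\ge n^{1-\lambda}/3$. Choose a constant integer $d\ge1$ with
$$(\lambda-\sigma)(d+1)/2>c+4 .$$
Apply Theorem 2 with $D=6d$, using rows that do not contain $X_n$. Then $m\le(2n)^{6d}$. If $\tau\le1/2$, then $\lambda<1/2$, so the condition for mutual exclusivity holds.

*Part 1.* Write $\mathrm{Ent}$ for entropy. The support of $P$ has at most $m2^{n-r}$ instantiations. Hence
$$\mathrm{Ent}(P_\beta)\le1+(1-\beta)(n-r+\log m)+\beta n.$$
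Since $\lambda<\tau$, it follows that
$$G_{P_\beta}(P_\beta)=n-\mathrm{Ent}(P_\beta)\ge\tfrac12(r-\log m)-1\ge n^{1-\tau}.$$

*A tail bound.* Let $Q$ have an exhaustive circuit of size at most $2^{2n^\sigma}$. By Theorem 1, this covers every $Q$ in Part 2. Let $Z=-\log Q$. We claim that
$$P(Z\ge s)\ \ge\ U(Z\ge s+\varepsilon)-\varepsilon\qquad\text{for all }0\le s\le2n.\tag{6}$$
It suffices to show that $P(\Gamma)\ge U(\Gamma)-\varepsilon$ for the set $\Gamma$ of Lemma 4.

Put $K=n^\sigma$. If $U(\Gamma)<e^{-K}$, then $U(\Gamma)<\varepsilon$ and there is nothing to prove. Otherwise, $f=\mathbf 1_\Gamma/U(\Gamma)$ is a density bounded by $e^K$, and $\mathbf 1_\Gamma$ has a circuit with $2^{O(n^\sigma)}$ nodes. In Theorem 3 we then have $K^\star=O(n^\sigma\log n)$. The error term is
$$O\Big(n\,\big(n^{\sigma-\lambda}\log n\big)^{(d+1)/2}\Big),$$
which is at most $\varepsilon$ by the choice of $d$. Thus $P(\Gamma)\ge(1-\varepsilon)\,U(\Gamma)$, and (6) follows.

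*The gain.* Integrating (6) over $s$ gives
$$\mathbb E_PZ\ \ge\ \int_0^{2n}U(Z\ge s+\varepsilon)\,ds-2n\varepsilon\ \ge\ \mathbb E_U\min\{Z,2n\}-(2n+1)\varepsilon .$$
By Jensen's inequality,
$$\mathbb E_U\min\{Z,2n\}\ge-\log\mathbb E_U\max\{Q,2^{-2n}\}\ge-\log(2^{-n}+2^{-2n})\ge n-2^{1-n}.$$
Therefore
$$G_P(Q)=n-\mathbb E_PZ\le3n\varepsilon.\tag{7}$$
For $\beta>0$ and any distribution $Q$, we have $G_{P_\beta}(Q)=(1-\beta)G_P(Q)+\beta G_U(Q)$, and $G_U(Q)=-KL(U,Q)\le0$. So every non-negative upper bound on $G_P(Q)$ also bounds $G_{P_\beta}(Q)$. In particular, (7) gives $G_{P_\beta}(Q)\le n^{-c}$.

*The distance.* Take complements in (6) with $s=n-y$, and apply Markov's inequality to the density $2^nQ$ under $U$. This gives
$$P(2^nQ>2^y)\le2^{1-y}+\varepsilon\qquad\text{for all }0\le y\le n.\tag{8}$$
Splitting the support of $P$ at $y=r/2$, we get
$$\sum_{\mathbf x}\min\{P(\mathbf x),Q(\mathbf x)\}\le2^{1-r/2}+\varepsilon+m2^{n-r}\cdot2^{r/2-n}\le2\varepsilon .$$
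Replacing $P$ by $P_\beta$ increases the left side by at most $\beta$. Hence $TV(P_\beta,Q)\ge1-\beta-2\varepsilon$, which completes Part 2.

*Part 3.* If $Q$ is strictly positive, its circuit is exhaustive and Part 2 applies. Otherwise its gain is $-\infty$, because $P_\beta$ is strictly positive. □

### Corollary 1 (Other Models)

**Proof** As noted after (7), it is enough to bound $G_P$.

Let $Q$ be a mixture of PSDDs $Q_1,\ldots,Q_k$. Then $Q\le\max_jQ_j$. By (8) and a union bound,
$$G_P(Q)\le\int_0^n\min\{1,\ k2^{1-y}+k\varepsilon\}\,dy\le\log k+1+\frac1{\ln2}+nk\varepsilon\le\log k+3 .$$

Now let $Q$ be a Bayesian network. For each variable $X_i$, define
$$Q_i(\mathbf x)=2^{-(n-1)}\,\theta_{x_i\mid\mathbf u_i},$$
where $\theta_{x_i\mid\mathbf u_i}$ is the table entry for $x_i$ given the values $\mathbf u_i$ of its parents. This is a distribution over all $n$ variables. The leaves of the decision tree, each combined with a value of $X_i$, give mutually exclusive and exhaustive terms on which $Q_i$ is constant. Summing over these terms gives an exhaustive circuit for $Q_i$ of size $O(n2^{n^\sigma})\le2^{2n^\sigma}$. Since $2^nQ=\prod_i(2^nQ_i)$, inequality (7) gives
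$$G_P(Q)=\sum_iG_P(Q_i)\le3n^2\varepsilon\le n^{-c}.\qquad\square$$

### Theorem 5 (Upper Bounds)

**Proof** *Part 1.* Divide the variables into $\lceil n/L\rceil$ consecutive blocks $\mathbf B_j$ of at most $L$ variables. Let $Q$ be the product of the marginals of $P$ on these blocks. It is strictly positive because $P$ is smoothed.

Use the right-linear vtree with order $X_1,\ldots,X_n$. Create one node for each variable $X_i$ and each instantiation of the earlier variables in its block. For $i<n$, the node has primes $X_i$ and $\neg X_i$. Its parameters are their conditional probabilities, and its subs are the matching nodes for $X_{i+1}$. For $i=n$, the node is a coin. This is a PSDD for $Q$ of size $O(n2^L)$.

Let $J\in\{0,\ldots,m\}$ be the mixture component. The blocks are independent given $J$, so $\mathrm{Ent}(P)\ge\sum_j\mathrm{Ent}(\mathbf B_j\mid J)$. Writing $I$ for mutual information,
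$$KL(P,Q)=\sum_j\mathrm{Ent}(\mathbf B_j)-\mathrm{Ent}(P)\le\sum_jI(\mathbf B_j;J)\le\lceil n/L\rceil\log(m+1).$$

*Part 2.* We first build a decision tree such that $P$ is constant at each leaf. At a tree node, call a term *live* if it is consistent with the decisions made so far. Stop if no term is live, or if the decisions imply some term. In both cases $P$ is constant, since the terms are mutually exclusive.

Otherwise, let $k\ge1$ terms be live. We claim that some literal of an undecided variable occurs in at least $k/(2\sqrt n)$ of them. This is clear for $k=1$. For $k\ge2$, each pair of live terms disagrees on an undecided variable. Some variable thus accounts for at least $\binom k2/n\ge k^2/(4n)$ pairs, and one of its two literals must occur at least $k/(2\sqrt n)$ times.

Branch on such a literal. The edge that falsifies it multiplies the number of live terms by at most $1-1/(2\sqrt n)$. A path therefore has at most $a=\lfloor2\sqrt n\ln m\rfloor+1$ falsifying edges. Paths have length at most $n$, and each leaf is determined by the positions of the falsifying edges on its path. So the tree has at most $R=(n+1)^a$ leaves.

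Setting $X_n$ to each of its two values gives two partitions of the instantiations of $X_1,\ldots,X_{n-1}$, each into at most $R$ terms. Their common refinement consists of at most $R^2$ terms $p_i$. Given $p_i$, distribution $P$ is uniform on $X_1,\ldots,X_{n-1}$ over the models of $p_i$, and $X_n$ is independent of these variables.

Take a vtree whose root has right child $X_n$ and a right-linear left subtree. Give the root node the elements
$$\big(p_i,\ X_n{:}P(X_n\mid p_i),\ P(p_i)\big),$$
with each prime uniform over its models. These parameters are legal because $P$ is strictly positive. Each prime is a chain of $O(n)$ nodes. It uses a fair coin for each unmentioned variable, and for each mentioned variable it uses the required literal, with sub $\bot$ for the opposite literal. The PSDD represents $P$ and has size $O(nR^2)=2^{O(\sqrt n\log m\log n)}$. □

### Corollary 2 (Trade-off)

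**Proof** For the lower bound, apply Theorem 4 with $c=1$, $\beta=1/2$ and $\sigma<\tau<\min\{\sigma+\delta,1/2\}$. Take any $b$ larger than the degree of the polynomial that bounds $m$. Every PSDD or deterministic circuit of the allowed size then has divergence at least $n^{1-\tau}-1/n\ge n^{1-\sigma-\delta}$. If the terms need not be exclusive, choose $\sigma<\tau<\min\{\sigma+\delta,1\}$ instead.

For the upper bound, use the first part of Theorem 5 with $L=\lfloor n^\sigma/2\rfloor$. For $\sigma>1/2$, the second part gives an exact PSDD of size $2^{O(\sqrt n\log^2n)}$. Both sizes are $o(2^{n^\sigma})$, so by Theorem 1 the same bounds hold for deterministic circuits. □
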